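\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\Rc}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xb}{\bar x}
\newcommand{\qb}{\bar q}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\spn}{span}
\newcommand{\boxedtxt}[1]{\begin{center}\fbox{\begin{minipage}{0.95\linewidth}#1\end{minipage}}\end{center}}
\newtheorem{thm}{Theorem}
\newtheorem{propn}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{eg}[thm]{Example}

\title{Saturation and Rigidity of (Exact) Regularization\\ for Monotone Variational Inequalities}
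\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a continuous monotone variational inequality in $\R^n$, regularization of the dual gap function may be exact, or its error may vanish faster than the regularization parameter $\eps$. We determine when this behavior survives small changes in the constant term, for polyhedral feasible sets and nonempty bounded solution sets. If the error is $o(\eps)$ for all nearby constant terms and all linear (or all Tikhonov) regularizers, then for all nearby constant terms every finite convex regularizer is exact. This happens if and only if, near each solution, the tangential component of the mapping on the critical face is affine and skew-symmetric. On an arbitrary compact convex set, an error $o(\eps)$ for all constant terms and all linear regularizers forces this affine structure on the whole set. We deduce a converse to the Mangasarian--Meyer theorem on linear programs. These results assume neither differentiability nor uniqueness of solutions. We also show that exactness for all constant terms can occur on a nonpolyhedral set, and that deciding exactness for one fixed problem is NP-hard.
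\end{abstract}

\section{Introduction.}

We study a variational inequality together with all perturbations of its constant term. For a set $\Omega\subset\R^n$, a mapping $F:\Omega\to\R^n$ and a vector $q\in\R^n$, the problem is to
\boxedtxt{find $\xb\in\Omega$ such that
\begin{equation}\tag{VI$_q$}\label{e:VI}
\ip{F(\xb)-q}{y-\xb}\ge0\qquad\forall y\in\Omega .
\end{equation}}
Its solution set is denoted by $S(q)$. The following is in force throughout.

\begin{assumption}\label{hyp}
$\Omega$ is nonempty, closed and convex, and $F$ is continuous and monotone on $\Omega$.
\end{assumption}

The \emph{dual gap function} of \eqref{e:VI} is
\[
G_q(x)=\sup_{y\in\Omega}\ip{F(y)-q}{x-y}\quad(x\in\Omega),\qquad G_q(x)=+\infty\quad(x\notin\Omega).
\]
It is closed, convex and nonnegative, and its zero set is $S(q)$. A \emph{regularizer} is a convex function $\varphi:\R^n\to\R$. We single out the \emph{linear} regularizers $\ip c\cdot$ and the \emph{Tikhonov} regularizers $\frac12\|\cdot-c\|^2$, where $c\in\R^n$. Charitha, Dutta and Luke \cite{CDL} compared two ways of using $\varphi$. The \emph{direct regularization} replaces $F$ by $F+\eps\partial\varphi$. The \emph{dual gap regularization} is the convex program
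\begin{equation}\tag{$\mathcal P_\eps$}\label{e:P}
\underset{x}{\text{minimize}}\quad G_q(x)+\eps\varphi(x).
\end{equation}
We write $\err_{q,\varphi}(\eps)$ for the supremum of $d(x,S(q))$ over the solutions $x$ of \eqref{e:P}.

\begin{defn}[exactness and weak sharpness]
Either regularization is \emph{exact} if its solutions belong to $S(q)$ for all small $\eps>0$. The set $S(q)$ is \emph{weakly sharp of order} $\gamma\ge1$ if there are $\alpha,\delta>0$ such that $G_q(x)\ge\alpha\,d(x,S(q))^\gamma$ whenever $d(x,S(q))\le\delta$.
\end{defn}

Exact regularization was discovered for linear programs by Mangasarian and Meyer \cite{MM}. Friedlander and Tseng \cite{FT} characterized it for convex programs by the existence of a Lagrange multiplier. The paper \cite{CDL} carried that characterization over to \eqref{e:P}, and derived the error bound $O(\eps^{1/(\gamma-1)})$ from weak sharpness of order $\gamma>1$. For $\gamma<2$ this bound is superlinear. Weak sharpness goes back to Burke and Ferris \cite{BF} and to Marcotte and Zhu \cite{MZ}, and variants of it are now common hypotheses in the analysis of hierarchical variational inequalities \cite{DMSS,SY}.

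These results leave open \emph{which} variational inequalities have multipliers, or are weakly sharp of order below two. Linear programs and matrix games do, whatever their constant terms, and recent work estimates the constants involved \cite{AS,FKPS}. One would like to have nonlinear classes with the same robustness. We show that on a polyhedron there are none, apart from problems that are linear where it matters.

\begin{defn}[skew mappings, critical faces]
$F$ is \emph{skew} on a convex set $C\subset\Omega$ if $\ip{F(x)-F(y)}{x-y}=0$ for all $x,y\in C$. The \emph{critical face} of $\xb\in S(q)$ is $\{x\in\Omega:\ip{F(\xb)-q}{x-\xb}=0\}$.
\end{defn}

By Lemma \ref{l:skew} below, $F$ is skew on $C$ exactly when its component parallel to $C$ is an affine map with skew-symmetric linear part. If $F$ is skew on a polytope $\Omega$, the supremum defining $G_q$ is attained at a vertex, so minimizing $G_q$ is a linear program.

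\begin{thm}[stable exactness]\label{t:main}
Let $\Omega$ be a polyhedron and let $S(\qb)$ be nonempty and bounded. For each of the properties (a)--(f), the statement that it holds for all $q$ in some neighborhood of $\qb$ is equivalent to (g).
\begin{enumerate}[(a)]
\item $\err_{q,\varphi}(\eps)=o(\eps)$ for every linear regularizer $\varphi$.
\item $\err_{q,\varphi}(\eps)=o(\eps)$ for every Tikhonov regularizer $\varphi$.
\item $S(q)$ is weakly sharp of some order $\gamma(q)<2$.
\item The dual gap regularization is exact for every regularizer.
\item $S(q)$ is weakly sharp of order one.
\item For every linear $\varphi$ and all small $\eps>0$, every solution $x$ of the direct regularization satisfies $\varphi(x)=\min_{S(q)}\varphi$.
\item Every $\xb\in S(\qb)$ has a neighborhood in its critical face on which $F$ is skew.
\end{enumerate}
\end{thm}

No uniformity in $q$ is assumed in (a)--(f). The implication from (a) to (d) is a saturation theorem, in the sense familiar from linear inverse problems \cite{Groetsch}: an error that is stably of smaller order than $\eps$ is zero. Condition (f) ties the two regularizations together. Condition (g) involves only the given problem and does not require evaluating $G_q$.

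\begin{thm}[all constant terms]\label{t:global}
Let $\Omega$ be compact.
\begin{enumerate}[(i)]
\item If $F$ is not skew on $\Omega$, there is a $q$ at which (a), (b) and (c) all fail.
\item If, in addition, $\Omega$ is a polytope and $F$ is the restriction of a $C^1$ mapping, there are a linear $\varphi$ and a nonempty open set of $q$ on which
$\liminf_{\eps\searrow0}\big(\err_{q,\varphi}(\eps)+\err_{q,-\varphi}(\eps)\big)/\eps>0$.
\item The dual gap regularization for the mapping $F+K$ is exact for all skew-symmetric matrices $K$, all $q$ and all linear regularizers if and only if $F$ is skew on $\Omega$ and $\Omega$ is a polytope.
\item The direct regularization is exact for all $q$ and all linear regularizers if and only if the component of $F$ parallel to $\Omega$ is constant and $\Omega$ is a polytope.
\end{enumerate}
\end{thm}

Parts (iii) and (iv) are converses to the theorem of Mangasarian and Meyer. The matrices $K$ cannot be omitted from (iii), as Proposition \ref{p:body} shows.

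The closest earlier result known to us is \cite[Theorem 4.1]{MZ}, which describes weak sharpness of order one geometrically for pseudomonotone$^+$ mappings on compact sets. That hypothesis excludes rotations, which turn out to be the other source of exactness (Theorem \ref{t:single}). The dual gap function is a section of the Fitzpatrick function up to a linear term \cite{BD,Fitz}. A different rigidity question for that function, uniqueness of the convex representation, is treated in \cite{AD}.

The main difficulty is that $G_q$ is a supremum over all of $\Omega$, so its growth near a solution could be caused by distant points. In Section \ref{s:sets} we prove an inequality between the two regularizations which shows that such growth nevertheless constrains $F$ near the solution. Section \ref{s:sat} turns this infinitesimal information into exact linearity. Section \ref{s:exact} contains the proofs of Theorems \ref{t:main} and \ref{t:global}, and Section \ref{s:ill} illustrates the role of the hypotheses.

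\section{Solution Sets}\label{s:sets}

\subsection{Basic Facts and Notation}

We write $\B$ for the closed unit ball, $\B_L=\B\cap L$ for a subspace $L$, $P_C$ for the projection onto $C$, and $\sigma_C$ for the support function of $C$. The operator $T=F+N_\Omega$ is maximal monotone, and $S=T^{-1}$. Let $\Gamma=\gph T$. For $z=(x,v)$ put $Q(z)=\ip xv$, so that $Q(z-z')\ge0$ for $z,z'\in\Gamma$.

We use the following facts about a maximal monotone operator $A$ on $\R^n$ \cite[Chapter 12]{VA}. Its graph is closed and its values are convex. The value $A(\xi)$ is nonempty and bounded if and only if $\xi$ is interior to the domain of $A$. At such a point $A$ is locally bounded, and hence upper semicontinuous. In particular
\[
\Rc=\{q: S(q)\text{ is nonempty and bounded}\}
\]
is open. It is all of $\R^n$ when $\Omega$ is compact. For $q\in\Rc$ let $L(q)=\spn(S(q)-S(q))$.

For all $x\in\R^n$ we have
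\begin{equation}\label{e:fitz}
G_q(x)=\sup_{(y,v)\in\Gamma}\ip{v-q}{x-y}.
\end{equation}
Indeed, normal vectors contribute nonpositive terms if $x\in\Omega$, and the normals at $P_\Omega(x)$ make the supremum infinite otherwise.

Given $q\in\Rc$ and $\xb\in S(q)$, we often \emph{center at} $(\xb,q)$. This means that we translate $\Gamma$ so that $\xb=0$ and $q=0$, write $G=G_0$, and choose $\rho,D>0$ with
\begin{equation}\label{e:rhoD}
\emptyset\ne S(h)\subset D\B\qquad(\|h\|\le\rho).
\end{equation}
Then $G(x)\ge\rho\|x\|-\rho D$ by \eqref{e:fitz}. So for small $\eps$ the problem \eqref{e:P} has solutions, and they stay bounded as $\eps\searrow0$. Moreover, $G$ is the conjugate of $\psi(h)=\inf\{\ip yh:y\in S(h)\}$. This function is nonnegative, and $\psi(h)\le D\|h\|$ on $\rho\B$. Hence $G^*$ agrees with the convex hull of $\psi$ in the interior of $\rho\B$:
\begin{equation}\label{e:conj}
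G^*(h)=\inf\Big\{\sum_i\lambda_i\ip{y_i}{v_i}:\ (y_i,v_i)\in\Gamma,\ \sum_i\lambda_iv_i=h\Big\}\in[0,D\|h\|]\qquad(\|h\|<\rho),
\end{equation}
where the infimum is over finite convex combinations.

A \emph{Lagrange multiplier} for $\varphi$ is a number $\lambda\ge0$ such that $\varphi+\lambda G_q\ge\min_{S(q)}\varphi$ on $\Omega$. Parts (i) and (ii) of the next lemma are essentially in \cite{CDL,FT}. We include the short proofs because our assumptions differ.

\begin{lemma}\label{l:basic}
Let $q\in\Rc$ and let $\varphi$ be a regularizer.
\begin{enumerate}[(i)]
\item The dual gap regularization is exact if and only if a Lagrange multiplier exists.
\item If $S(q)$ is weakly sharp of order $\gamma$, the dual gap regularization is exact when $\gamma=1$, and $\err_{q,\varphi}(\eps)=O(\eps^{1/(\gamma-1)})$ when $\gamma>1$.
\item If $\eps>0$ and some $y\in S(q-\eps c)$ has $\ip cy\ge\min_{S(q)}\ip c\cdot$, then $1/\eps$ is a Lagrange multiplier for $\ip c\cdot$.
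\item Suppose that each $z\in S(q)\times\{q\}$ has a neighborhood in $\Gamma$ on which $Q(\cdot-z)=0$. Then properties (e) and (f) of Theorem \ref{t:main} hold at $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i). If a solution of \eqref{e:P} lies in $S(q)$, then $1/\eps$ is a multiplier. If $\lambda$ is a multiplier, then $G_q+\eps\varphi\ge(1-\eps\lambda)G_q+\eps\min_{S(q)}\varphi$, which gives exactness for $\eps\lambda<1$.

(ii). Let $M$ bound the subgradients of $\varphi$ on $S(q)$, let $x$ solve \eqref{e:P}, and put $d=d(x,S(q))$. Comparison with $P_{S(q)}(x)$ gives $G_q(x)\le\eps Md$. Convexity gives $G_q(x)\ge\alpha\min\{d^\gamma,\delta^{\gamma-1}d\}$. The claim follows.

(iii). By \eqref{e:fitz}, $G_q(x)\ge\eps\ip c{y-x}$ for all $x$.

(iv). By upper semicontinuity there is $\alpha>0$ such that the given neighborhoods contain every $(y,q+h)\in\Gamma$ with $\|h\|\le\alpha$. For such a point, $\ip yh=\ip\xb h$ for some $\xb\in S(q)$, while $\ip yh\ge\sigma_{S(q)}(h)$ by monotonicity. So $\ip yh=\sigma_{S(q)}(h)$, which gives (f). By \eqref{e:fitz},
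\[
G_q(x)\ge\sup_{\|h\|\le\alpha}\{\ip hx-\sigma_{S(q)}(h)\}=\alpha\,d(x,S(q)).\qedhere
\]
\end{proof}

The following is a variant of the classical description of infinitesimal rigid motions.

\begin{lemma}\label{l:skew}
\begin{enumerate}[(i)]
\item Let $A$ be monotone with nonempty values on a ball $B$ centered at $0$, and suppose that $\ip\xi\zeta=0$ for all $\xi\in B$ and $\zeta\in A(\xi)$. Then $A$ is a skew-symmetric linear map on $B$.
\item Let $C\subset\Omega$ be convex and $X=\spn(C-C)$. Then $F$ is skew on $C$ if and only if $P_XF$ is affine on $C$ with skew-symmetric linear part.
\end{enumerate}
\end{lemma}

\begin{proof}
(i). For any selection $\zeta(\cdot)$ of $A$, monotonicity gives $\ip{\zeta(\xi)}{\xi'}+\ip{\zeta(\xi')}\xi\le0$. The left sides for the four pairs $(\pm\xi,\pm\xi')$ add up to zero, so each vanishes. Letting $\xi'$ run through a basis, we see that $\zeta(\cdot)$ is linear and skew-symmetric. Since every selection is linear, there is only one.

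(ii). Let $F$ be skew on $C$. By (i), $P_XF$ agrees on a relatively open ball $B\subset C$ with an affine map $\ell$ having skew-symmetric linear part. For $x\in C$ we get $\ip{P_XF(x)-\ell(x)}{x-y}=0$ for all $y\in B$, so $P_XF(x)=\ell(x)$. The converse is clear.
\end{proof}

\subsection{Comparison of the Two Regularizations}

For $q\in\Rc$ define
\[
\omega_q(h)=G_q^*(h)+G_q^*(-h).
\]
Thus $-\omega_q(\eps c)$ is the sum of the optimal values of \eqref{e:P} for the regularizers $\pm\ip c\cdot$. The function $\omega_q$ is nonnegative and is not changed by centering.

\begin{defn}[superlinear points]
A point $q\in\Rc$ is \emph{superlinear} if $\omega_q(h)=o(\|h\|^2)$ as $h\to0$ in $L(q)^\perp$.
\end{defn}

\begin{lemma}\label{l:super}
If one of the properties (a), (b), (c) of Theorem \ref{t:main} holds at $q\in\Rc$, then $q$ is superlinear. If the dual gap regularization is exact for every linear regularizer, then $\omega_q$ vanishes near $0$ in $L(q)^\perp$.
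\end{lemma}

\begin{proof}
Center at $(\xb,q)$ with $\xb\in\ri S(q)$, so that $S(0)\subset L=L(0)$. Let $c\in L^\perp$ and let $y_\eps$ minimize $G-\eps\ip c\cdot$. Then
\begin{equation}\label{e:errconj}
0\le G^*(\eps c)\le\eps\ip c{y_\eps}\le\eps\|c\|\,d(y_\eps,S(0)).
\end{equation}
Every $h\in L^\perp$ lies in the convex hull of the vectors $\pm\sqrt n\|h\|c_i$, where $(c_i)$ is an orthonormal basis of $L^\perp$. So bounds for $G^*$ along rays in $L^\perp$ hold uniformly in the direction. This proves the claims under (a) and under exactness. Property (c) implies (a) by Lemma \ref{l:basic}(ii).

Assume (b), and let $x_\eps$ solve \eqref{e:P} for $\varphi=\frac12\|\cdot-c\|^2$. The minimum of $G+\frac\eps2\|\cdot\|^2-\eps\ip c\cdot$ is at least $-\eps\ip c{x_\eps}$, which is $o(\eps^2)$. Evaluate this function at $\tau y_\eps+(1-\tau)s$, where $s\in S(0)$ and $0<\tau<1$. By convexity of $G$,
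\begin{equation}\label{e:tik}
\tau G^*(\eps c)\le\tfrac\eps2\|\tau y_\eps+(1-\tau)s\|^2+o(\eps^2),
\end{equation}
with a remainder independent of $\tau$ and $s$. First take $s=0$ and $\tau=\theta\sqrt\eps$. Since $\theta>0$ is arbitrary, $G^*(\eps c)=o(\eps^{3/2})$. Hence $G^*(h)=o(\|h\|^{3/2})$ on $L^\perp$. The inequality $G^*(\eps c+h)\ge\ip h{y_\eps}$ for $h\in\eps\B_{L^\perp}$ now gives $P_{L^\perp}y_\eps=o(\sqrt\eps)$. Finally, fix $\tau$ so small that $s=-\tau P_Ly_\eps/(1-\tau)$ lies in $S(0)$ for all small $\eps$. Then \eqref{e:tik} gives $G^*(\eps c)=o(\eps^2)$.
\end{proof}

By \eqref{e:conj}, $\omega_q(h)\le\ip{y_+-y_-}h$ for small $h$ and $y_\pm\in S(q\pm h)$. In other words, the direct regularization bounds the dual gap regularization. Our main tool is an inequality in the opposite direction, which says that passing to the convex hull in \eqref{e:conj} cannot gain much at both $h$ and $-h$.

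\begin{thm}[comparison inequality]\label{t:comp}
Let $q\in\Rc$, $L=L(q)$ and $\xb+r\B_L\subset S(q)$ with $r>0$. Let $\rho,D$ satisfy \eqref{e:rhoD} after centering at $(\xb,q)$, and put $\Lambda=6+8D/r$. Suppose that $(y,v)\in\Gamma$, that $\Lambda\|v-q\|<\rho$, and that either $v-q\in L^\perp$ or $\|P_L(y-\xb)\|\le r/2$. Then
\begin{equation}\label{e:comp}
r\|P_L(v-q)\|\le\ip{y-\xb}{v-q}\le\omega_q\big(\Lambda P_{L^\perp}(v-q)\big).
\end{equation}
\end{thm}

\begin{proof}
Center at $(\xb,q)$, and put $\beta=\ip yv$, $w=P_Lv$ and $h=P_{L^\perp}v$. Monotonicity between $(y,v)$ and the points of $r\B_L\times\{0\}$ gives $r\|w\|\le\beta$, the first inequality. In either case of the hypothesis it follows that
\begin{equation}\label{e:half}
\ip yh=\beta-\ip yw\ge\beta/2 .
\end{equation}

Let $k=\Lambda h$ and $0<\eta\le\rho D$. By \eqref{e:conj} there are two convex combinations of points of $\Gamma$, with barycenters $(m_+,k)$ and $(m_-,-k)$, over which the averages $e_\pm$ of $Q$ satisfy $0\le e_\pm\le G^*(\pm k)+\eta$. We average the monotonicity inequality over these combinations, as in the transportation formula of \cite{BSS}, and obtain
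\begin{equation}\label{e:avg}
\ip{m_\pm}{v'}\pm\ip{y'}k\le e_\pm+\ip{y'}{v'}\qquad\forall(y',v')\in\Gamma .
\end{equation}
Now average both inequalities \eqref{e:avg}, with $(y',v')$ running through the second combination. This gives $\ip{m_--m_+}k\le e_++e_-$ and $-\ip{m_-}k\le e_-$. Therefore
\begin{equation}\label{e:mk}
-\ip{m_+}k\le e_++2e_- .
\end{equation}
Next use \eqref{e:avg} with arbitrary $v'\in\rho\B$ and $y'\in S(v')$. We get $\rho\|m_+\|\le e_++2\rho D\le4\rho D$, so $|\ip{m_+}w|\le4D\beta/r$.

Finally, apply \eqref{e:avg} at $(y,v)$. With \eqref{e:half} and \eqref{e:mk} this yields
\[
\frac\Lambda2\beta\le\ip yk\le e_++\beta-\ip{m_+}h-\ip{m_+}w\le2(e_++e_-)+\Big(1+\frac{4D}r\Big)\beta .
\]
By the choice of $\Lambda$, $\beta\le e_++e_-\le\omega_q(k)+2\eta$. Let $\eta\searrow0$.
\end{proof}

\subsection{Exactness for a Single Problem}

\begin{defn}[flat points]
A \emph{skew plane} is an $n$-dimensional affine subspace $\Pi\subset\R^n\times\R^n$ such that $Q(z-z')=0$ for all $z,z'\in\Pi$. A point $z\in\Gamma$ is \emph{flat} if $\Gamma$ coincides with a skew plane in a neighborhood of $z$.
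\end{defn}

The skew planes through $(\xb,q)$ are the sets
\begin{equation}\label{e:plane}
\{(\xb+u,\ q+Ku+w):\ u\in X,\ w\in X^\perp\},
\end{equation}
where $X$ is a subspace and $K:X\to X$ is skew-symmetric. To see this, let $X$ be the projection of $\Pi-(\xb,q)$ onto the first factor. Polarization shows that the kernel of this projection lies in $\{0\}\times X^\perp$, and a dimension count gives equality.

We shall also use Spingarn's \emph{partial inverse} \cite{Spingarn} with respect to a subspace $L$. The linear change of variables
\begin{equation}\label{e:partial}
\xi=P_Lx+P_{L^\perp}v,\qquad\zeta=P_Lv+P_{L^\perp}x
\end{equation}
is invertible and preserves $Q$. It therefore preserves skew planes and carries $\Gamma$ onto the graph of a maximal monotone operator $T_L:\xi\mapsto\zeta$.

\begin{thm}[exactness implies local linearity]\label{t:single}
Let $q\in\Rc$, and suppose that the dual gap regularization is exact for every linear regularizer. Then $(\xb,q)$ is flat for every $\xb\in\ri S(q)$. In particular, with $X=N_\Omega(\xb)^\perp$,
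\begin{enumerate}[(i)]
\item $q-F(\xb)\in\ri N_\Omega(\xb)$;
\item $\Omega$ contains a neighborhood of $\xb$ in $\xb+X$ on which $F$ is skew.
\end{enumerate}
Conversely, if $S(q)=\{\xb\}$ and $(\xb,q)$ is flat, then $S(q)$ is weakly sharp of order one.
\end{thm}

\begin{proof}
Center at $(\xb,q)$ and let $L=L(0)$. By Lemma \ref{l:super} and Theorem \ref{t:comp}, every $(y,v)\in\Gamma$ near the origin has $\ip yv=0$ and $P_Lv=0$. If such a point also has $\xi=0$ in \eqref{e:partial}, then $v=0$, so $y\in S(0)\cap L^\perp=\{0\}$. By convexity $T_L(0)=\{0\}$. Thus $T_L$ has nonempty values near $0$ and is upper semicontinuous at $0$. Lemma \ref{l:skew}(i) applies to $T_L$ on a small ball and shows that the origin is flat.

Return to the original coordinates and write the plane in the form \eqref{e:plane}. The convex set $F(\xb)+N_\Omega(\xb)$ coincides with $q+X^\perp$ near $q$. This identifies $X$ and proves (i). Points $x\in\xb+X$ near $\xb$ lie in $\Omega$, so they satisfy $N_\Omega(x)\subset X^\perp$ and $P_X(F(x)-q)=K(x-\xb)$. This proves (ii). The converse follows from Lemma \ref{l:basic}(iv).
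\end{proof}

Conclusion (i) is strict complementarity, as in the Goldman--Tucker theorem for linear programs \cite{GT}. For a unique solution, the geometric condition of Marcotte and Zhu \cite{MZ} is the case $X=\{0\}$.

\section{Saturation of regularized VI: flat points of the graph}\label{s:sat}

A superlinear point need not give flat points (Example \ref{eg:shear}). We now assume that a whole open set of points is superlinear. Two obstacles remain. The rates are not uniform in $q$, and Theorem \ref{t:comp} does not apply at relative boundary points of solution sets. We deal with both by a category argument on the set of points that are not flat, a device known from the proof of the Looman--Menchoff theorem \cite{Saks}.

Let $Z$ be the closed set of points of $\Gamma$ that are not flat.

\begin{propn}\label{p:baire}
Let $W$ be a relatively open subset of $\Gamma$ such that $v$ is superlinear for every $(x,v)\in W$. If $Z\cap W\ne\emptyset$, then some nonempty relatively open subset of $Z\cap W$ is contained in one skew plane.
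\end{propn}

\begin{proof}
Suppose not. We shall find a point of $Z$ that is flat.

\smallskip\noindent\emph{Step 1: choice of the point.}
For integers $0\le k\le n$ and $m\ge1$, let $R_{k,m}$ be the set of $q$ for which there are a $k$-dimensional subspace $L$ and a point $\xb\in m\B$ such that
\begin{itemize}
\item $\xb+m^{-1}\B_L\subset S(q)$, and
\item for each $h\in m^{-1}\B_{L^\perp}$, some $y\in S(q+h)\cap m\B$ satisfies $\ip{y-\xb}h\le\|h\|^2$.
\end{itemize}
These sets are closed, because $\Gamma$ is closed and $L,\xb,y$ range over compact sets. If $q\in R_{k,m}$ and $s\in S(q)$, then monotonicity gives $\ip{s-\xb}h\le\|h\|^2$ for all small $h\in L^\perp$. Hence $s\in\xb+L$, and $\dim S(q)=k$. By Theorem \ref{t:comp}, every superlinear point belongs to some $R_{k,m}$.

The space $Z\cap W$ is locally compact. By Baire's theorem it has a nonempty relatively open subset $Z_1$ on which $\dim S(v)$ is a constant $k$. The map $(x,v)\mapsto S(v)$ is upper semicontinuous on $Z_1$ with nonempty compact values. By Fort's theorem \cite{Fort}, such a map is continuous in the Hausdorff metric outside a set of first category.

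The plane attached to a flat point is locally constant, so only countably many planes $\Pi_1,\Pi_2,\dots$ occur at flat points. By our supposition, each meets $Z_1$ in a nowhere dense set. We can therefore choose a point of continuity $z_0=(x_0,v_0)\in Z_1$ that lies in none of the $\Pi_j$.

\smallskip\noindent\emph{Step 2: estimates on $Z$ near $z_0$.}
Let $L_0=L(v_0)$, and choose $\xb_0$ and $r>0$ with $\xb_0+2r\B_{L_0}\subset S(v_0)$. As $(x,v)\to z_0$ in $Z$, the $k$-dimensional sets $S(v)$ converge to the $k$-dimensional set $S(v_0)$, so $L(v)\to L_0$. Choose an open neighborhood $U$ of $z_0$ such that $Z\cap U\subset Z_1$ and, for $(x,v)\in Z\cap U$,
\[
d_H(S(v),S(v_0))\le r/8,\qquad\|P_{L(v)}-P_{L_0}\|\le1/4,
\]
where $d_H$ is the Hausdorff distance.

For $z=(x,v)\in Z\cap U$ put $L=L(v)$ and $\xb=P_{S(v)}(\xb_0)$. Then $\|\xb-\xb_0\|\le r/8$. For every unit vector $u\in L$,
\[
\sigma_{S(v)}(u)-\ip\xb u\ge2r\|P_{L_0}u\|-r/4\ge r ,
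\]
so $\xb+r\B_L\subset S(v)$. Let $z'=(x',v')$ be a second point of $Z\cap U$, with corresponding $L'$ and $\xb'$. Put $\Delta=v'-v$ and $\beta=\ip{\xb'-\xb}\Delta$. Monotonicity between the two balls gives
\begin{equation}\label{e:balls}
r\|P_L\Delta\|+r\|P_{L'}\Delta\|\le\beta\le\tfrac r4\|\Delta\| .
\end{equation}
Let $d$ bound the diameters of these solution sets. Since $x-\xb\in L$ and $x'-\xb'\in L'$,
\[
Q(z'-z)=\beta+\ip{x'-\xb'}\Delta-\ip{x-\xb}\Delta\le(1+d/r)\beta .
\]
For fixed $z$ and small $\Delta$, Theorem \ref{t:comp} applies at $(\xb,v)$ to the point $(\xb',v')$. Since $v$ is superlinear, $\beta=o(\|\Delta\|^2)$.

Let $\xi,\xi'$ be the coordinates \eqref{e:partial} of $z,z'$ with respect to $L_0$. By \eqref{e:balls}, $\|P_{L_0}\Delta\|\le\|\Delta\|/2$, and so $\|\Delta\|\le2\|P_{L_0^\perp}\Delta\|\le2\|\xi'-\xi\|$. Consequently, for each $z\in Z\cap U$,
\begin{equation}\label{e:littleo}
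Q(z'-z)=o(\|\xi'-\xi\|^2)\qquad\text{as $z'\to z$ in $Z$}.
\end{equation}
Also, $\xi=\xi'$ implies $v=v'$, and then $x'-x\in L\cap L_0^\perp=\{0\}$. Thus $z\mapsto\xi$ is injective on $Z\cap U$.

\smallskip\noindent\emph{Step 3: the partial inverse is single-valued.}
Let $C(\xi)$ be the closed convex set of points of $\Gamma$ with coordinate $\xi$, and let $\xi_0$ be the coordinate of $z_0$. Observe that if a flat point $z$ belongs to a nondegenerate segment in $\Gamma$, then its plane contains the whole line through that segment. So $\Gamma$ contains points of this line on both sides of $z$.

Suppose that $C(\xi_0)$ contains a nondegenerate segment issuing from $z_0$. By injectivity, the other points of the segment near $z_0$ are flat. Then $z_0$ lies in some $\Pi_j$, which was excluded. Hence $C(\xi_0)=\{z_0\}$.

Since $T_{L_0}$ is maximal monotone, there is an open ball $B$ about $\xi_0$ such that $C(\xi)$ is a nonempty compact subset of $U$ for $\xi\in B$. If such a set were not a singleton, it would have two distinct extreme points. By the observation neither is flat, which contradicts injectivity. Thus $T_{L_0}$ is single-valued on $B$, and therefore continuous there.

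\smallskip\noindent\emph{Step 4: integration along segments.}
Take a segment $\xi+t\eta$, $0\le t\le1$, in $B$. Let $z(t)$ be the corresponding point of $\Gamma$, and put $a(t)=\ip{T_{L_0}(\xi+t\eta)}\eta$. Then
\[
Q(z(t')-z(t))=(t'-t)(a(t')-a(t)).
\]
The continuous function $a$ is locally constant outside the closed set $I=\{t:z(t)\in Z\}$. At $t\in I$, \eqref{e:littleo} gives $a(t')-a(t)=o(|t'-t|)$ for $t'\in I$. If $t'\notin I$, then $a(t')=a(t'')$, where $t''$ is the point of $I$ between $t$ and $t'$ that is nearest to $t'$. So the same estimate holds for all $t'$. Hence $a'(t)=0$ for every $t$, and $a$ is constant.

By Lemma \ref{l:skew}(i), $T_{L_0}$ is affine on $B$ with skew-symmetric linear part. Thus $z_0$ is flat, a contradiction.
\end{proof}

The alternative left open by Proposition \ref{p:baire} does occur, for instance at the corners of the graph of $N_{[0,1]}$. Continuity of $F$ rules it out away from the corners created by the constraints.

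For a nonempty face $E$ of $\Omega$, let $X_E=\spn(E-E)$, and let $N_E\subset X_E^\perp$ be the common normal cone at the points of $\ri E$. Put
\[
\Gamma_E=\{(x,F(x)+\nu):\ x\in\ri E,\ \nu\in\ri N_E\}.
\]
We consider faces for which $N_E$ spans $X_E^\perp$. This includes $E=\Omega$, and every nonempty face of a polyhedron. For such a face $\Gamma_E$ is relatively open in $\Gamma$. Indeed, $(x,F(x)+\nu)\mapsto x+\nu$ is a homeomorphism of $\Gamma$ onto $\R^n$, and $\ri E+\ri N_E$ is open.

\begin{thm}[saturation]\label{t:flat}
Let $V$ be an open set of superlinear points, and let $E$ be a face of $\Omega$ such that $N_E$ spans $X_E^\perp$. Then every $(x,v)\in\Gamma_E$ with $v\in V$ is flat. Consequently, if $C\subset\ri E$ is convex, $\nu\in\ri N_E$ and $F(C)+\nu\subset V$, then $F$ is skew on the closure of $C$.
\end{thm}

\begin{proof}
Suppose that $W=\Gamma_E\cap(\R^n\times V)$ meets $Z$. By Proposition \ref{p:baire}, there is a point $z_1=(x_1,F(x_1)+\nu_1)\in Z\cap W$ near which $Z$ is contained in one skew plane. Let $B$ be a small ball about $x_1$ in $\ri E$. Along a segment $x+tu$ in $B$, put
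\[
z(t)=(x+tu,\ F(x+tu)+\nu_1),\qquad b(t)=\ip{F(x+tu)}u .
\]
Then $Q(z(t')-z(t))=(t'-t)(b(t')-b(t))$. So $b$ takes at most one value on $\{t:z(t)\in Z\}$ and is locally constant elsewhere. Being continuous with countable range, $b$ is constant. Thus $F$ is skew on $B$.

Near $z_1$, the set $\Gamma$ consists of the pairs $(x,v)$ with $x\in B$ and $P_{X_E}v=P_{X_E}F(x)$. By Lemma \ref{l:skew}(ii), $z_1$ is flat, a contradiction.

For the last statement, the same function $b$ is locally constant along every segment in $C$. Hence $F$ is skew on $C$, and by continuity on its closure.
\end{proof}

\section{Exactness of regularized VI: proofs of the main results}\label{s:exact}

\subsection{Polyhedral feasible sets}

If $\Omega$ is a polyhedron, $\gph N_\Omega$ is the union of the finitely many closed sets $E\times N_E$. Near a given point $(\xb,\bar\nu)\in\gph N_\Omega$, only the sets that contain it are present. Therefore
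\begin{equation}\label{e:poly}
\ip{x-\xb}\nu=\ip{x-\xb}{\bar\nu}=0\qquad\text{for all $(x,\nu)\in\gph N_\Omega$ near $(\xb,\bar\nu)$}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:main}]
We may restrict attention to $q\in\Rc$. Clearly (e) implies (c), and (d) implies (a) and (b). By Lemma \ref{l:basic}, (e) implies (d), and (f) implies (a). By Lemma \ref{l:super}, each of (a)--(f) therefore implies that $q$ is superlinear.

Suppose that all points of an open neighborhood $V$ of $\qb$ are superlinear. Let $\xb\in S(\qb)$, with critical face $E$. The vector $\bar\nu=\qb-F(\xb)$ exposes $E$, so $\bar\nu\in\ri N_E$ because $\Omega$ is a polyhedron. For a small open ball $B$ about $\xb$ we have $F(B\cap\ri E)+\bar\nu\subset V$. By Theorem \ref{t:flat}, $F$ is skew on $B\cap E$. This is (g).

Conversely, assume (g), and let $\xb,\bar\nu,E$ be as above. By \eqref{e:poly}, there is an open neighborhood $W_{\xb}$ of $(\xb,\qb)$ in $\Gamma$ whose points have their first components in the part of $E$ where $F$ is skew. For two points $z=(x,F(x)+\nu)$ and $z'=(x',F(x')+\nu')$ of $W_{\xb}$,
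\[
Q(z'-z)=\ip{x'-x}{\nu'-\nu}.
\]
By \eqref{e:poly} at $(x,\nu)$, this vanishes when $z'$ is close to $z$. By upper semicontinuity, the sets $W_{\xb}$ cover $S(q)\times\{q\}$ for all $q$ near $\qb$. Lemma \ref{l:basic}(iv) gives (e) and (f) for these $q$, and (a)--(d) follow.
\end{proof}

\subsection{Arbitrary constant terms}

\begin{proof}[Proof of Theorem \ref{t:global}]
(i). Otherwise every $q$ is superlinear by Lemma \ref{l:super}. Theorem \ref{t:flat}, with $E=\Omega$, $C=\ri\Omega$ and $\nu=0$, then shows that $F$ is skew on $\Omega$.

\smallskip
(ii). For a face $E$ and $x\in\ri E$, let $M_E(x)$ be the restriction of $P_{X_E}\nabla F(x)$ to $X_E$. Consider the map $\Phi_E(x,\nu)=F(x)+\nu$ on $\ri E\times\ri N_E$. Its derivative is invertible exactly when $M_E(x)$ is. Near the image of such a point, the inverse function theorem gives a $C^1$ solution $x(q)$ with derivative $M_E^{-1}P_{X_E}$. This solution is isolated because $\Gamma_E$ is open in $\Gamma$, and so it is unique.

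Suppose that some $M_E(x)$ is invertible and not skew-symmetric. Then there is a vector $c$ with $\ip c{\nabla x(q)c}>0$ on a nonempty open set of $q$. For these $q$, Theorem \ref{t:comp} gives $\liminf\omega_q(\eps c)/\eps^2>0$. Inequality \eqref{e:errconj}, applied to $\pm c$, proves the claim.

It remains to exclude the case in which every $M_E$ is skew-symmetric wherever it is invertible. In that case $M_E$ is locally constant on the open set where it is invertible, by Lemma \ref{l:skew}(ii). By continuity and connectedness, $M_E$ is either nowhere invertible or constant on $\ri E$. For each face on which it is invertible, $x(q)$ is the restriction of an affine map $\ell_E$ with skew-symmetric linear part.

The critical values of the maps $\Phi_E$ form a null set by Sard's theorem. So do the images of the relative boundaries of the sets $E\times N_E$. Hence for almost every $q$, the set $S(q)$ contains one of the finitely many points $\ell_E(q)$. Since $\Gamma$ is closed, this holds for every $q$.

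Given $q$ and $c$, we can thus find a face $E$ and a sequence $\eps_j\searrow0$ with $\ell_E(q-\eps_jc)\in S(q-\eps_jc)$. Then $\ell_E(q)\in S(q)$ and $\ip c{\ell_E(q-\eps_jc)}=\ip c{\ell_E(q)}$. By Lemma \ref{l:basic}(i) and (iii), property (a) holds at every $q$. This contradicts part (i).

\smallskip
(iii). Sufficiency follows from Theorem \ref{t:main}. For necessity, $F$ is skew on $\Omega$ by (i). Choose $K$ so that the component of $F+K$ parallel to $\Omega$ is constant. The resulting gap functions on $\Omega$ are $\sigma_\Omega(p)-\ip px$, with $p$ ranging over $\R^n$. Exactness implies that, for all $p$ and $c$, the function $\eps\mapsto\sigma_\Omega(p+\eps c)$ is affine for small $\eps\ge0$. By compactness, $\sigma_\Omega$ is piecewise affine with finitely many pieces on every segment. By homogeneity, it is piecewise linear on every two-dimensional subspace. So every two-dimensional orthogonal projection of $\Omega$ is a polygon, possibly degenerate. By a theorem of Klee \cite{Klee}, a compact convex set with this property is a polytope.

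\smallskip
(iv). If the parallel component of $F$ is constant, the two regularizations coincide, and sufficiency follows from (iii). Conversely, by Lemma \ref{l:basic}(i) and (iii), exactness of the direct regularization implies that of the dual gap regularization. By (i), the parallel component of $F$ is affine with a skew-symmetric linear part $K$ on $X_\Omega$. Suppose that $Ku\ne0$, and take $x\in\ri\Omega$, $q=F(x)$ and $c=-Ku$. For small $\eps>0$, the point $x+\eps u$ lies in $S(q-\eps c)$ but not in $S(q)$, contrary to exactness. Hence $K=0$, and the argument in (iii) shows that $\Omega$ is a polytope.
\end{proof}

\section{Illustration and Conclusion}\label{s:ill}

\subsection{A Sheared Rotation}

\begin{eg}\label{eg:shear}
Let $\Omega=\R^2$ and $F(x)=(x_2+\theta(x_1),-x_1)$, where $\theta$ is continuous and nondecreasing. Then $S(q)=\{(-q_2,\ q_1-\theta(-q_2))\}$. Condition (g) holds at $q$ exactly when $\theta$ is constant near $-q_2$.
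\begin{itemize}
\item Let $\theta(t)=\operatorname{sgn}(t)|t|^p$ with $p>1$. Then $G_0(x)$ is a positive multiple of $|x_2|^{1+1/p}$ when $x_1=0$, and is infinite otherwise. For $\varphi(x)=x_2$ the error is a positive multiple of $\eps^p$. So every order between one and two occurs for an individual problem.
\item Let $\theta(t)=t$. Then every $S(q)$ is weakly sharp of order two and all errors are $O(\eps)$, but (g) fails. So in Theorem \ref{t:main} one cannot replace $o(\eps)$ by $O(\eps)$, or $\gamma<2$ by $\gamma\le2$.
\item Let $\theta$ be the Cantor function, extended by constants. Then the dual gap regularization is exact for every regularizer on an open set of $q$ of full measure, but (g) fails at $q=0$. So ``all $q$'' in Theorem \ref{t:main} cannot be weakened to ``almost all $q$''.
\end{itemize}
\end{eg}

\subsection{A Feasible Set with Infinitely Many Vertices}

For a constant mapping on a compact set, exactness for all data forces the set to be a polytope, by Theorem \ref{t:global}(iv). A rotation changes this. Let $e_1,e_2,e_3$ be the unit vectors of $\R^3$. For $j\ge1$ put $t_j=2^{-j}$ and
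\[
a_j=(t_j,\ t_j^2,\ 0),\qquad b_j=(t_j,\ -t_j-t_j^2,\ t_j^3),\qquad
\mathcal V=\{0,\ e_2,\ e_3-e_1\}\cup\{a_j,b_j:j\ge1\}.
\]

\begin{propn}\label{p:body}
The compact set $\Omega=\conv\mathcal V$ is not a polytope. For $F(x)=(x_2,-x_1,0)$, the set $S(q)$ is weakly sharp of order one for every $q\in\R^3$.
\end{propn}

\begin{proof}
Each $a_j$ is an extreme point, so $\Omega$ is not a polytope. Let $R=\{-se_3:s\ge0\}$.

\smallskip\noindent\emph{Case 1: $q\notin R$.}
Since $F$ is skew, it suffices by Lemma \ref{l:basic}(iv) to prove \eqref{e:poly} at every $(\xb,\bar\nu)\in\gph N_\Omega$ outside $\{0\}\times R$. Suppose that \eqref{e:poly} is violated along a sequence $(x^i,\nu^i)\to(\xb,\bar\nu)$, and let $E^i$ be the face exposed by $\nu^i$. No face occurs infinitely often, since such a face would contain $\xb$ and \eqref{e:poly} would hold for those terms. Passing to a subsequence, we may assume that $\nu^i\notin R$ and that $E^i$ contains a point $u^i\in\{a_{j_i},b_{j_i}\}$ with $j_i\to\infty$.

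Any cluster point $\nu$ of $\nu^i/\|\nu^i\|$ lies in $N_\Omega(0)$. Thus
\[
\nu_2\le0,\qquad\nu_1-\nu_2-t_j\nu_2+t_j^2\nu_3\le0\quad\text{for all }j.
\]
Dividing $\ip{\nu^i}{u^i}\ge0$ by $t_{j_i}\|\nu^i\|$ gives $\nu_1\ge0$ or $\nu_1\ge\nu_2$, and so $\nu_1\ge\nu_2$ in either case. These inequalities force $\nu=-e_3$. Hence $\bar\nu\in R$.

We claim that the faces $E^i$ shrink to $\{0\}$. Otherwise a fixed $u\in\mathcal V\setminus\{0\}$ lies in infinitely many of them, and necessarily $u_3=0$. Put $m^i=(\nu^i_1,\nu^i_2,0)$, which is nonzero for large $i$. Along that subsequence, for large $i$ and every $y\in\mathcal V$ with $y_3=0$,
\[
\ip{m^i}y\le\ip{m^i}u=\ip{\nu^i}{u^i}\le\ip{m^i}{u^i}.
\]
So any cluster point $m$ of $m^i/\|m^i\|$ satisfies $\ip my\le\ip mu=0$ for these $y$. In the plane $y_3=0$, the line through $0$ and $a_j$ strictly separates $e_2$ from $a_{j+1}$. Hence $u=e_2$ and $m=-e_1$. But then the nonnegative numbers $\ip{m^i}{u^i}/(t_{j_i}\|m^i\|)$ tend to $-1$, which is impossible. This proves the claim, and so $(\xb,\bar\nu)\in\{0\}\times R$, as required.

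\smallskip\noindent\emph{Case 2: $q=-se_3$ with $s\ge0$.}
On $\Omega$ the gap function is the Lipschitz function
\[
G_q(x)=sx_3+\max_{y\in\mathcal V}\,(y_2x_1-y_1x_2-sy_3).
\]
Let $s=0$. The projection of $\Omega$ onto the first two coordinates contains a disc of some radius $\alpha>0$ about the origin. So $G_q(x)\ge\alpha\|(x_1,x_2)\|$ and $S(q)=\Omega\cap\R e_3$. Moving from $x$ toward a point of $\Omega$ that lies over the opposite side of the disc, we reach $S(q)$ within distance $\alpha^{-1}\operatorname{diam}(\Omega)\|(x_1,x_2)\|$.

Let $s>0$. The choices $y=0,e_2,a_1$ show that $G_q(x)$ is at least $sx_3$, $x_1$ and $x_1/4-x_2/2$. On $\Omega$ we also have $x_3\ge0$, $-x_1\le x_3$ and $x_2\le1$. Therefore $d(x,[0,e_2])\le C\,G_q(x)$ for a constant $C$. On this segment, $G_q(\tau e_2)=\max\{\tau-s,0\}=d(\tau e_2,S(q))$. Since $G_q$ is Lipschitz, weak sharpness follows.
\end{proof}

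\subsection{Exactness without Stability}

Theorem \ref{t:main} characterizes exactness that holds for all regularizers and persists under perturbation. For one problem and one regularizer, an efficiently checkable characterization is unlikely.

\begin{propn}\label{p:np}
It is NP-hard to decide whether the dual gap regularization is exact, even when $\Omega$ is a rational polytope given by inequalities, $F$ is a quadratic mapping with integer coefficients that is monotone on $\Omega$, $q=0$, and $\varphi$ is a coordinate function.
\end{propn}

\begin{proof}
We reduce from \textsc{Partition} \cite{Karp}: given integers $p_1,\dots,p_m$, decide whether $\sum_i\pm p_i=0$ for some choice of signs. Let $\Omega$ consist of the points $x=(u,w,\tau,t)\in\R^m\times\R^m\times\R\times\R$ with
\[
u,w\ge0,\qquad u_i+w_i=\tau\le1\ \ (1\le i\le m),\qquad\sum_ip_i(u_i-w_i)=0,\qquad|t|\le1 .
\]
Put $\varphi(x)=t$ and
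\[
F(x)=\big((2u_iw_i-w_i^2)_i,\ (2u_iw_i-u_i^2)_i,\ t,\ -\tau\big).
\]
The symmetric part of $\nabla F$ is diagonal with entries $2w_i,2u_i,0,0$, so $F$ is monotone on $\Omega$. Also $\ip{F(x)}x=\tau\sum_iu_iw_i$.

The origin is a solution. No solution has $t<0$: if $\tau>0$, the inequality is violated by increasing $t$, and if $\tau=0$, it is violated by increasing $\tau$ with $u_i=w_i=\tau/2$. Thus $\min_{S(0)}\varphi=0$.

If a partition exists, there is $y\in\Omega$ with $\tau=1/m$, $t=1$ and $u_iw_i=0$ for all $i$. For every $x=(u,w,\tau,t)\in\Omega$,
\[
G_0(x)\ge\ip{F(y)}x\ge-\tau/m+\tau-t/m\ge-t/m .
\]
So $m$ is a Lagrange multiplier. If no partition exists, then $\sum_iu_iw_i\ge\kappa\tau^2$ on $\Omega$ for some $\kappa>0$, by compactness and homogeneity. Hence
\[
G_0(0,0,0,t)\le\sup_{\tau\ge0}(\tau|t|-\kappa\tau^3)=O(|t|^{3/2}),
\]
and there is no multiplier. Lemma \ref{l:basic}(i) completes the proof.
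\end{proof}

\subsection{Conclusion}

For a continuous monotone variational inequality on a polyhedron with nonempty bounded solution set, exactness and superlinear convergence of the dual gap regularization become the same property once they are required for all regularizers and all nearby constant terms. The property holds precisely when the mapping is skew on the critical faces near the solutions. Outside this class, arbitrarily small changes of the constant term produce problems that are not weakly sharp of any order below two.

On a general compact convex set, Theorem \ref{t:global} shows that only skew mappings can be exactly regularizable for all data. It does not determine the feasible sets that are admissible for a given skew mapping. By Proposition \ref{p:body} this family can be larger than the family of polytopes, and its description remains open.

\end{document}
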